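# RL and SFT Learn Sparse Boolean Functions: A Short Proof from Two Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Jia, Cai and Zhu showed that a one-layer transformer with chain of thought learns recursively decomposable $k$-sparse Boolean functions when its gradient satisfies a separation condition. Reinforcement learning (RL) with process rewards needs one sign update, and supervised fine-tuning (SFT) without teacher forcing needs at most $\log_2 k$. They also verified the condition for PARITY, AND and OR. We give a simpler proof of these results. We condition on two averages: that of a token's two children, and that of the other tokens it can see. Both training methods then reduce to an integer recursion $m\leftarrow m+\operatorname{sign}\Delta$. For AND and OR, $\Delta$ is the mean of a pointwise nonnegative quantity. For PARITY, one swap of coordinates shows that it is positive. The argument applies at every iterate, so for these three functions it also gives the exact training trajectories.

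## 1 Introduction

Sparse Boolean functions are a standard test of what a model gains from supervision of its chain of thought (CoT). Parity is difficult to learn by gradient methods from final answers alone, but it becomes learnable when split into supervised two-bit computations (Wies et al., 2023; Kim and Suzuki, 2025).

Lyu, Jia, Cai and Zhu (2026), henceforth LJCZ, used such a decomposition to compare RL with SFT. They introduced a *critical gradient component* and required it to be larger on average at the two relevant positions than elsewhere. Under this condition, RL learns the entire chain in one update (their Theorem 3.1), while SFT learns one level per update (their Theorem 3.3). Their proofs compute the two gradients separately. They then check the condition by a moment calculation for PARITY and by expansions into tail probabilities for AND and OR.

We show that one conditional expectation replaces most of this work. The argument uses only that the tokens of a level are *exchangeable*, meaning that their joint law is invariant under permutations.

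**Our contribution.**

- We derive both learnability theorems from one short lemma, for a general gate and with the same order of learning rate (Theorems 3.1 and 3.2).
- We verify separation for PARITY, AND and OR in a few lines each, for RL and SFT together and at all iterates (Proposition 4.1 and Theorem 4.2). This recovers LJCZ's Theorem 4.1 and Claims 4.1 and 4.2.
- We avoid two steps of the original argument. It treats sampled tokens as independent in the parity calculation, and it sets small SFT gradients to zero. We never need the first step. We do not need the second for any of the three functions.

**Comparison with related works.** The model, the separation condition and the learnability theorems are due to LJCZ, and theirs is the only earlier proof we know. We keep three of its ideas: the symmetry among positions, the final softmax estimate, and the observation that identical tokens give the next level zero gradient. Induction over levels appears earlier in Kim and Suzuki (2025). Reducing attention dynamics to a few scalars by symmetry is a known technique (Wang et al., 2024; Ma and Sojoudi, 2026). The fact about exchangeable variables that we use is the classical one behind the reverse-martingale proof of the law of large numbers. What we add is the two-average formula for $\Delta$ and the short proofs of its positivity. In different models, Hu et al. (2025) study AND and OR with teacher forcing, and Barzilai et al. (2026) study learning from final rewards.

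**Organization.** Section 2 describes the model, Section 3 states the two general theorems, and Section 4 treats the three examples. Appendix A answers side questions. Appendices B–D contain the complete proofs, which invoke no result of LJCZ.

## 2 Setup

### 2.1 Sparse Boolean Functions and the Decomposition

Let $d\ge k=2^T\ge2$, and let $x$ be uniform on $\{\pm1\}^d$. Level $0$ consists of the $d_0=d$ input bits, and level $t\in[T]$ has $d_t=k/2^t$ tokens. Each token of level $t$ has two *children* in level $t-1$. Different tokens have disjoint pairs of children, and the children of level $1$ form the unknown set $B\subseteq[d]$.

Fix a gate $\phi:\{\pm1\}^2\to\{\pm1\}$. For a token $l$ with children $a,b$, the ground truth is

$$\tilde y^{(0)}=x,\qquad \tilde y^{(t)}_l=\phi\big(\tilde y^{(t-1)}_a,\tilde y^{(t-1)}_b\big).$$

The target function is $\Phi_k(x)=\tilde y^{(T)}_1$.

### 2.2 The Transformer and Its Chain of Thought

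In LJCZ's transformer, attention depends only on position, and a mask lets each token see only the preceding level. A token of level $t$ therefore has its own *column* $w\in\mathbb R^n$ of the weight matrix $W$, where $n=d_{t-1}$. Given the preceding level $y$, this column computes

$$\sigma=\operatorname{softmax}(w),\qquad \xi=\sum_{p=1}^n\sigma_py_p,\qquad q=2\psi(\xi)-1. \tag{1}$$

The activation $\psi:[-1,1]\to[0,1]$ is continuous, and differentiable except at finitely many points. At those points $\psi'$ is assigned a fixed value for use in the chain rule. Training starts from $W(0)=\mathbf 1$ and uses a learning rate $\eta>0$, with $\operatorname{sign}0=0$.

**Two averages.** For a column with children $a,b$, put

$$u=\frac{y_a+y_b}{2},\qquad v=\frac1{n-2}\sum_{p\ne a,b}y_p,$$

with $v=0$ if $n=2$. We abbreviate $\phi(y_a,y_b)$ to $\phi$.

**Target attention.** As in LJCZ, the optimal attention $\sigma^\star=\operatorname{softmax}(W^\star)$ puts weight $1/2$ on each child. The error is the largest $\ell_1$ distance between corresponding columns:

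$$\operatorname{err}(W)=\|\operatorname{softmax}(W)-\sigma^\star\|_1 .$$

We also keep their standing assumption that $\sigma^\star$ computes the gate:

$$\phi(y_a,y_b)=\operatorname{sign}\big(2\psi(u)-1\big). \tag{2}$$

They take $\sigma^\star$ to earn full reward, which implies (2) and also $\psi(-1),\psi(0),\psi(1)\in\{0,1\}$.

## 3 Sufficient Conditions for Provable Learning

Write $c=2/(k-1)$. LJCZ's critical gradient component is $\gamma^p=c\,\phi\,\psi'(\xi)\,y_p$. A column is **separated**, for a given law of its input $y$, if

$$\mathbb E[\gamma^p-\gamma^{p'}]>0\quad\text{for every child }p\text{ and every non-child }p'. \tag{3}$$

We say that a column has **count** $m\in\mathbb Z$ if its two child logits are equal and exceed every other logit by $2\eta m$. Initially all counts are $0$. At count $m$, the total attention $\lambda$ on the children satisfies

$$\lambda=\frac{2e^{2\eta m}}{2e^{2\eta m}+n-2},\qquad \xi=\lambda u+(1-\lambda)v. \tag{4}$$

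The analysis depends only on the sign of

$$\Delta=c\,\mathbb E\big[\phi\,\psi'(\xi)\,(u-v)\big]. \tag{5}$$

### 3.1 RL Fine-tuning

**Problem setup.** Given level $t-1$, the policy $P_W$ samples the tokens of level $t$ independently. Each equals $+1$ with the probability $\psi(\xi)$ computed by its column, so its mean is $q$. If token $l$ has children $a_l,b_l$, the process reward is

$$r_t=\frac1{k-1}\sum_{l=1}^{d_t}y^{(t)}_l\,\phi\big(y^{(t-1)}_{a_l},y^{(t-1)}_{b_l}\big).$$

LJCZ maximize $\mathcal R(W)=\mathbb E\sum_t r_t$ with the policy gradient

$$G(W)=\mathbb E\sum_{t=1}^T r_t\,\nabla_W\ln P_W\big(y^{(t)}\mid y^{(t-1)}\big), \tag{6}$$

where $P\,\nabla\ln P$ is read as $\nabla P$. At $W(0)$ this is also the exact gradient of $\mathcal R$ (Appendix A, Q1).

**Intuitive analysis.** The label depends on $u$, and the prediction depends on $u$ and $v$. Given these averages, a child has mean $u$ and any other token has mean $v$. The gradient can therefore only move attention between the two groups, and $\Delta$ determines the direction.

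**Theorem 3.1 (RL; LJCZ, Theorem 3.1).** *Let $\epsilon>0$ and $\eta\ge\frac12\ln(d/\epsilon)$. Suppose that every column is separated at $W(0)$, with its input sampled from the policy. Then $W(1)=W(0)+\eta\operatorname{sign}G(W(0))$ satisfies $\operatorname{err}(W(1))\le\epsilon$.*

### 3.2 SFT

**Problem setup.** Each column now reads the model's own preceding level $\hat y^{(t-1)}$, with $\hat y^{(0)}=x$, and generates the token $\operatorname{sign}q$. Training is sign descent on the hinge loss:

$$\mathcal L(W)=\frac1{k-1}\,\mathbb E\sum_{t,l}\max\big\{0,\,1-\tilde y^{(t)}_lq^{(t)}_l\big\},\qquad W(s+1)=W(s)-\eta\operatorname{sign}\nabla\mathcal L(W(s)). \tag{7}$$

As in LJCZ, the discrete generated tokens are held fixed when differentiating.

**Intuitive analysis.** An untrained level emits identical tokens, so the next level receives no gradient. The first untrained level sees correct inputs and takes the same kind of step as in RL. It remains to ensure that trained levels stay trained.

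This last point needs care. The quantity in (3) depends on the weights, and LJCZ's statement does not specify where it is evaluated. Their proof uses it at the initial weights and then sets the small gradients of trained levels to zero. Sign descent, however, takes a full step along any nonzero gradient. We cover their convention in case (a) below, and the unmodified iteration (7) in cases (b) and (c).

**Theorem 3.2 (SFT; LJCZ, Theorem 3.3).** *There is a constant $\delta>0$, depending only on $\psi$, with the following property. Let $\epsilon>0$ and $\eta\ge\frac12\ln(d/\min\{\epsilon,\delta\})$. Suppose that every column is separated at $W(0)$ for its ground-truth input, and that any one of the following holds:*

- *(a) the gradient of level $t$ is set to zero after update $t$, as in LJCZ's proof;*
- *(b) separation also holds at the later iterates;*
- *(c) $\psi$ has finitely many monotone pieces, and $\psi(-1),\psi(0),\psi(1)\in\{0,1\}$.*

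*Then $\operatorname{err}(W(T))\le\epsilon$. Moreover, level $t$ does not move during the first $t-1$ updates. From update $t$ onward, it has error at most $\epsilon$ and is generated correctly for every $x$.*

The constant $\delta$ makes explicit the requirement in LJCZ's proof that $\epsilon$ be small relative to $\psi$. If separation is assumed only at $W(0)$ and all of (a)–(c) are dropped, the conclusion is false (Appendix A, Q2).

### 3.3 Summary of the Learning Dynamics

A column whose input is exchangeable, and whose label is the gate applied to that input, follows the rule $m\leftarrow m+\operatorname{sign}\Delta$ (Lemma B.1). Under RL, every column meets these conditions from the start. Under SFT, level $t$ stays still until the levels below it are trained, and then follows the same rule.

## 4 PARITY, AND, and OR Satisfy the Separation Condition

We use LJCZ's activations.

| Gate | $\phi=+1$ exactly when | $\psi(z)$ | $\psi'(z)$ |
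|---|---|---|---|
| PARITY | $u\ne0$ | $z^2$ | $2z$ |
| AND | $u=1$ | $\max(z,0)$ | $\mathbb 1\{z>0\}$ |
| OR | $u\ne-1$ | $\min(z,0)+1$ | $\mathbb 1\{z<0\}$ |

**Proposition 4.1 (Separation).** *For each of these gates, a column with count $m\ge0$ is separated for every exchangeable input with full support on $\{\pm1\}^n$.*

Because the input law is otherwise arbitrary, we never have to compute the distribution of the generated tokens.

**Theorem 4.2 (Exact dynamics).** *For each of the three gates, the following hold.*

1. *Under the RL iteration $W(s+1)=W(s)+\eta\operatorname{sign}G(W(s))$ with any $\eta>0$, every column is separated at every iterate and has count $s$ after $s$ updates. That is,*
$$\sigma_p(s)=\frac1{2+(n-2)e^{-2\eta s}}\ \text{ for a child},\qquad \sigma_p(s)=\frac1{n-2+2e^{2\eta s}}\ \text{ otherwise}.$$
2. *Under the unmodified SFT iteration (7) with $\eta\ge\frac12\ln(4d)$, every column is separated at every iterate for its ground-truth input. After $s$ updates, the columns of level $t$ have count $\max\{s-t+1,0\}$.*

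*In particular, the conclusions of Theorems 3.1 and 3.2 hold for all three gates, with $\delta=1/4$.*

## 5 Discussion

The table shows where the proof becomes shorter.

| Step | LJCZ | This paper |
|---|---|---|
| Gradient and its signs | Sums over trajectories, and separate zero-sum arguments for RL and SFT (Apps. E, F) | One chain rule and one conditional expectation |
| PARITY | A recursion for token means and moments up to order four, evaluated again at later iterates and for SFT (App. G.2) | One swap of coordinates |
| AND and OR | Four expectations per gate, each expanded into four tail sums (App. G.3) | A pointwise sign check |

Like the original, our proof relies on population gradients, uniform initialization and the level-by-level mask. We do not revisit LJCZ's lower bound for final rewards or the extensions in their appendices.

# Appendix

Appendix B proves the common lemma and Theorem 3.1, Appendix C proves Theorem 3.2, and Appendix D proves the results of Section 4. None of them depends on Appendix A.

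## A FAQ

**Q1. Does Theorem 3.1 also hold for the exact gradient of $\mathcal R$?**

Yes. For a column of level $t$, formula (6) omits only its effect on later rewards. Given $y=y^{(t-1)}$, the expected later reward is a fixed polynomial in the probabilities $\psi(\xi_l)$, $l\in[d_t]$. At $W(0)$, every $\xi_l$ equals the average $\xi$ of $y$. By the chain rule, the omitted derivative in $w_p$ has the form $\mathbb E[f(\xi)(y_p-\xi)]$. It vanishes because $y$ is exchangeable (Appendix B.3), so that $\mathbb E[y_p\mid\xi]=\xi$.

**Q2. Can (a)–(c) all be dropped from Theorem 3.2?**

No. Take AND with $d=k=4$, so $T=2$. Choose a $C^1$ activation that maps $(0,1)$ into $(0,1)$, equals $\max(z,0)^3$ on $[-1,1/4]$, has $\psi'(1/2)>0$, and satisfies

$$\psi(1-h)=1-h^3\big(2-\sin(2\pi\log_2h)\big)\qquad(0<h\le1/4).$$

Then (2) holds, and separation is vacuous at level $2$. At level $1$, the averages $u,v$ are independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. At count $0$, (5) gives $\Delta=c\,\psi'(1/2)/4>0$. By Lemma B.1, separation holds and the count becomes $1$.

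Now let $e^{2\eta}=2^j-1$ for an integer $j\ge3$. At count $1$ we have $1-\lambda=h=2^{-j}$, and

$$\Delta=\frac c8\big(\psi'(h)+\psi'(1-h)+\psi'(1-2h)\big)=\frac{ch^2}{8}\Big(33-\frac{10\pi}{\ln2}\Big)<0.$$

The second update returns the count to $0$. Hence $\operatorname{err}(W(2))=1$ for arbitrarily large $\eta$.

**Q3. Why use exchangeability rather than independence?**

Sampled tokens are independent only conditionally on the preceding level. For PARITY at $W(0)$, two tokens of level $1$ have covariance $\operatorname{Var}(2\xi^2-1)>0$.

## B Proofs of Section 3.1

### B.1 The Gradient and the Error

Fix a column of level $t$ and condition on its input $y$. Only the $t$-th summand of (6) is differentiated through this column. By the likelihood-ratio identity (Williams, 1992), its conditional mean is $\nabla_w\mathbb E[r_t\mid y]=\phi\,\nabla_wq/(k-1)$. Since $\partial\xi/\partial w_p=\sigma_p(y_p-\xi)$, the column's entries of $G$ are

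$$g_p=c\,\sigma_p\,\mathbb E\big[z\,\psi'(\xi)\,(y_p-\xi)\big], \tag{8}$$

with label $z=\phi$.

A column with count $m$ is at $\ell_1$ distance $2(1-\lambda)$ from its target. By (4),

$$|\xi-u|\le2(1-\lambda)\le d\,e^{-2\eta m}. \tag{9}$$

### B.2 Conditioning on the Two Averages

**Lemma B.1.** *Suppose a column has count $m$, an exchangeable input $y\in\{\pm1\}^n$, and label $z=\phi$. Then for every child $p$ and non-child $p'$,*

$$\mathbb E[\gamma^p-\gamma^{p'}]=\Delta,\qquad g_p=\sigma_p(1-\lambda)\Delta,\qquad g_{p'}=-\sigma_{p'}\lambda\Delta.$$

*Consequently, $w+\eta\operatorname{sign}g$ has count $m+\operatorname{sign}\Delta$.*

*Proof.* Permuting the children, or permuting the non-children, preserves $u$, $v$ and the law of $y$. Therefore

$$\mathbb E[y_p\mid u,v]=u,\qquad \mathbb E[y_{p'}\mid u,v]=v.$$

By (2) and (4), $\phi\,\psi'(\xi)$ is a function of $(u,v)$. We may thus replace $y_p$ by $u$ and $y_{p'}$ by $v$ in (3) and (8). The formulas follow from $u-\xi=(1-\lambda)(u-v)$ and $v-\xi=-\lambda(u-v)$.

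If $n\ge3$, then $0<\lambda<1$, so the child logits move by $\eta\operatorname{sign}\Delta$ and the others by $-\eta\operatorname{sign}\Delta$. If $n=2$, then $\lambda=1$ and $g=0$. Such a column stays at its target and has every count. ∎

Columns with $n=2$ need no further attention, so we take $n\ge3$ when discussing the sign of $\Delta$.

### B.3 Proof of Theorem 3.1

At $W(0)$, the columns of a level are identical. Its tokens are therefore conditionally i.i.d. given the preceding level, and hence exchangeable. The input $x$ is exchangeable too. By Lemma B.1, separation gives $\Delta>0$, so every count becomes $1$. By (9), $\operatorname{err}(W(1))\le de^{-2\eta}\le\epsilon$. ∎

## C Proofs of Section 3.2

*Proof of Theorem 3.2.* Since $|q|\le1$, each hinge term in (7) equals $1-\tilde y^{(t)}_lq^{(t)}_l$. Thus $-\nabla\mathcal L$ is given by (8), with input $y=\hat y^{(t-1)}$ and label $z=\tilde y^{(t)}_l$. By (2) and continuity, choose $\delta>0$ such that

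$$|\xi-u|\le\delta\quad\Longrightarrow\quad\operatorname{sign}q=\phi. \tag{10}$$

In case (c), shrink $\delta$ so that $\psi$ is monotone and differentiable on each punctured one-sided $\delta$-neighborhood of $-1$, $0$ and $1$, including its far endpoint.

We prove by induction on $s$ that, after $s$ updates, *the columns of levels $t\le s$ have counts at least $1$, and all other columns have their initial values.* This holds for $s=0$.

Assume it holds for $s$. Applying (9) and (10) from the bottom level upward gives $\hat y^{(t)}=\tilde y^{(t)}$ for all $t\le s$ and all $x$. The tokens of a ground-truth level are i.i.d., being the same function of disjoint blocks of $x$. So Lemma B.1 applies to every level $t\le s+1$. There are three cases.

- **Levels $t\ge s+2$ do not move.** The columns of level $t-1$ are identical, so its generated tokens are all equal. Then $y_p=\xi$ in (8), and $g=0$.

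- **Level $s+1$ moves to count $1$.** Its columns have their initial values, where they are separated.

- **At levels $t\le s$, no count decreases.** In case (a) these columns are fixed, and in case (b) they have $\Delta>0$. In case (c), fix $y$. The function $\phi\,\psi(\cdot)$ attains its maximum at $u$, and it is monotone between $u$ and $\xi$ because $|\xi-u|\le\delta$. Hence $\phi\,\psi'(\xi)(u-\xi)\ge0$. Dividing by $1-\lambda$ and taking expectations gives $\Delta\ge0$.

This completes the induction. The error bounds follow from (9). ∎

## D Proofs of Section 4

For Proposition 4.1, Lemma B.1 reduces the task to showing $\Delta>0$.

### D.1 Proposition 4.1 for PARITY

Let $\alpha$ and $\beta$ be the attention on one child and on one non-child. Since $m\ge0$, we have $\alpha\ge\beta>0$, and

$$\xi=(\alpha-\beta)(y_a+y_b)+\beta\sum_iy_i. \tag{11}$$

Fix a non-child $j$, and let $A$ be the event $y_a\ne y_j$. Then

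$$\Delta=\mathbb E[\gamma^a-\gamma^j]=2c\,\mathbb E\big[\xi\,y_ay_b\,(y_a-y_j)\big]=4c\,\mathbb E[\xi\,y_b\,\mathbb 1_A].$$

On $A$, the sum in (11) equals $S=\sum_{i\ne a,j}y_i$. Swapping coordinates $a$ and $j$ shows that $\mathbb E[y_ay_b\mathbb 1_A]=0$. Symmetry among the other $n-2$ coordinates gives $\mathbb E[y_bS\,\mathbb 1_A]=\mathbb E[S^2\mathbb 1_A]/(n-2)$. Therefore

$$\Delta=4c\,\mathbb E\Big[\Big(\alpha-\beta+\frac{\beta S^2}{n-2}\Big)\mathbb 1_A\Big],$$

which is positive by full support. ∎

### D.2 Proposition 4.1 for AND and OR

If $u=\pm1$, both gates give $\phi=u$, so the integrand in (5) is $\psi'(\xi)(1-uv)\ge0$. If $u=0$, then $\xi=(1-\lambda)v$, and the integrand is $\max(v,0)$ for AND and $\max(-v,0)$ for OR. It is thus nonnegative everywhere, and by full support it is positive with positive probability. ∎

### D.3 Proof of Theorem 4.2

**RL.** Suppose all columns have count $s\ge0$. We check that levels $0,\dots,T-1$ are exchangeable with full support. This holds for $x$. Assume it for $y=y^{(t-1)}$, where $t\le T-1$ and hence $n\ge4$.

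By (11), permuting the disjoint child pairs of $y$ permutes the values $\xi_l$ of level $t$ in the same way. So $y^{(t)}$ is exchangeable.

For full support, consider an input $y$ with exactly one coordinate equal to $-1$ (exactly one equal to $+1$ for OR). All attention weights lie in $(0,1/2)$, so every $\xi_l$ lies in $(0,1)$ (in $(-1,0)$ for OR). Thus $0<\psi(\xi_l)<1$ for all $l$, and every value of $y^{(t)}$ can occur.

Proposition 4.1 and Lemma B.1 now raise every count to $s+1$. Part 1 follows by induction and (4).

**SFT.** All three activations satisfy (10) with $\delta=1/4$. Each ground-truth level consists of i.i.d. nonconstant tokens, so Proposition 4.1 gives separation at every count $m\ge0$. In the induction of Appendix C, update $s+1$ therefore adds one to each count at levels $t\le s+1$ and leaves the other levels fixed. This proves part 2. ∎
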